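# On the Regret of Policy Optimization without Resets: Replay Bias, Exploration, and √T Rates in Adversarial Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning in a linear Markov decision process (MDP) with unknown transitions, adversarial losses and bandit feedback, along one trajectory that is never reset. Efficient √T regret was recently obtained for the episodic problem. Without resets, the √T guarantees we know of for bandit feedback need finitely many states. We give a polynomial-time algorithm with expected regret $\tilde O(d^2\tau^{17/2}\sqrt T)$ on arbitrary state spaces, where $d$ is the feature dimension and $\tau$ the mixing time. It uses no simulator and no coverage assumption. The main tool is a frozen auxiliary chain, from which the algorithm draws samples while its own policy keeps moving. We show that the resulting replay estimator has negligible bias, and that its variance enters the regret only at second order. The exponent of $T$ is optimal, and is unattainable if mixing is dropped.

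## 1 Introduction

Online MDPs model a controller that runs continuously while its costs change arbitrarily. Even-Dar et al. (2009) obtained √T regret for finite, known, uniformly mixing MDPs with full information. Neu et al. (2010, 2014) treated bandit feedback. They reached √T with known transitions and with all stationary probabilities bounded below. Later work covers communicating MDPs (Dai et al., 2022) and large state spaces with full information (Cardoso et al., 2019), again with known transitions. For unknown transitions and linear features, the average-reward guarantees of Abbasi-Yadkori et al. (2019) and Wei et al. (2021) concern fixed losses.

More is known when the system is reset. For adversarial linear MDPs with $K$ episodes and bandit feedback, efficient algorithms improved from $K^{14/15}$ (Luo et al., 2021) to $K^{3/4}$ (Liu et al., 2024), and recently to $\sqrt K$ (Liu et al., 2026; Kulkarni et al., 2026; Levy et al., 2026). These results do not transfer to a single trajectory. Cutting it into episodes of length $H$ can cost $\tau T/H$ at the boundaries, while the episodic bounds grow polynomially in $H$. This leaves a question: *is √T regret possible in an unknown adversarial linear MDP with bandit feedback and no resets?*

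We answer yes, starting from the analysis of experience replay by Zheng, Xie and Feng (2021). They condition on a lagged state and compare three processes:

$$
\text{chain with drifting policies}\ \longrightarrow\ \text{chain with a frozen policy}\ \longrightarrow\ \text{stationary chain}.
$$

Their bias bound is proportional to the movement of the policy over the age of the data. With step size $\eta$ and a buffer of $W$ samples, this is $\eta W$, and the sampling error is $W^{-1/2}$. A regret bound of the form $1/\eta+T(\eta W+W^{-1/2})$ is at best $T^{3/4}$.

We instead make the first comparison exact by rejection sampling, so that the replayed data no longer depend on the policies being played. A randomized fixed-point iteration then centers the sampling error. What remains is of order $1/\eta+T/W$ with $\eta W$ independent of $T$ up to logarithms, which gives √T.

Exploration is a second obstacle. Without a terminal layer, the value of an exploration bonus can exceed the bonus itself, and recent data cannot evaluate it where the learner rarely goes. We evaluate it there from a bank of old transitions, each of which is replayed at most once.

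Our contributions are:

- **Bias.** A replay estimator that is unbiased up to $O(T^{-3})$, although the evaluated policies depend on the replayed data (Theorem 1).
- **Variance.** A bound showing that the played policies agree with a noiseless sequence up to second order (Proposition 1 and Corollary 1).
- **Regret.** To our knowledge, the first √T bound for adversarial linear MDPs with bandit feedback and no resets (Theorem 2).

Several ingredients are borrowed. Lagged conditioning goes back to Neu et al. (2010) and Bhandari et al. (2018), and the auxiliary chain to Zou et al. (2019). Zanette et al. (2021) reuse trajectories while likelihood ratios stay bounded. Our iteration is a nonlinear relative of matrix geometric resampling (Neu and Olkhovskaya, 2020). We also use dilated bonuses (Luo et al., 2021), known sets (Kearns and Singh, 2002), outlier removal (Dunagan and Vempala, 2004) and determinant doubling (Abbasi-Yadkori et al., 2011).

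Section 2 gives the model and the algorithm. Section 3 analyzes bias and variance, and Section 4 states the regret bound. The proofs are in the appendices.

## 2 Problem Description

**Notation.** We write $x=(s,a)$, $\pi f(s)=\sum_a\pi(a|s)f(s,a)$, $PV(x)=\int V(s')P(ds'|x)$ and $\mu(f)=\int f\,d\mu$. The symbol $\mathbb E^\pi_x$ refers to a path that starts at $x_0=x$ and then follows $\pi$. Total variation takes values in $[0,1]$. The letters $c,C$ denote absolute constants, and $c$ does not depend on the constant $C_0$ chosen below.

### 2.1 Markov Decision Process

The state space is a standard Borel space, and there are $A\ge2$ actions. The losses $\ell_1,\dots,\ell_T$ take values in $[0,1]$ and are fixed in advance. At time $t$ the learner sees $s_t$, chooses $a_t$, observes only $\ell_t(x_t)$, and moves to $s_{t+1}\sim P(\cdot|x_t)$. The kernel $P$ is unknown. The regret is

$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\ell_t(x_t)-\inf_{\pi^*}\mathbb E^{\pi^*}\sum_{t=1}^T\ell_t(x_t),
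$$

where $\pi^*$ ranges over all stationary policies started at $s_1$. We set $\ell_t=0$ for $t>T$.

### 2.2 Regularity Conditions

**A.1 (Linear MDP).** There is a known map $\phi$ into $\mathbb R^d$ with $\|\phi\|\le1$. Each loss is $\ell_t=\phi^\top\theta_t$ with $\|\theta_t\|\le\sqrt d$. For each bounded measurable $V$, we have $PV=\phi^\top v$ for some $v$ with $\|v\|\le\sqrt d\|V\|_\infty$.

**A.2 (Uniform ergodicity).** For a known integer $\tau\ge1$, every stationary policy $\pi$ has an invariant law $\nu_\pi$ with
$$\sup_s\|P_\pi^t(s,\cdot)-\nu_\pi\|_{TV}\le2^{-\lfloor t/\tau\rfloor}\quad\text{for all }t\ge0.$$

We write $\mu_\pi=\nu_\pi\otimes\pi$, and $\nu_0$ for the invariant law of the uniform policy. A.1 is the model of Jin et al. (2020). A.2 is weaker than the one-step contraction used by Even-Dar et al. and Neu et al. Neither condition forces a policy to visit any given state or feature direction.

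### 2.3 Replay from a Frozen Chain

Let $L=\lceil\log_2T\rceil$ and $\epsilon=T^{-10}$. With $C_0$ a large absolute constant, set

$$
\begin{gathered}
N=10\tau L,\quad n=2N+1,\quad J=10L,\quad R=8(N+1)(N+2),\quad B=2R,\quad \rho=\frac1{240NB},\\
W_0=\lceil d\sqrt{N^3T}\rceil,\quad W=8(J+1)W_0,\quad E=\Big\lceil\frac T{nW}\Big\rceil,\quad \eta=\frac\rho{4WB},\quad \alpha=4\eta W_0,\\
m=C_0d^2B,\quad \lambda=320dL^2,\quad m_1=512dN^2B^2\lambda,\quad n_1=m_1NE.
\end{gathered}
$$

Every stationary policy mixes to within $\epsilon$ in $N$ steps.

**Rounds.** Each time step is marked independently with probability $1/n$. We call the marks the *clock*. A time $t\ge n$ is a *probe* if it is marked and the preceding $n-1$ times are not. The probes $t_1<t_2<\cdots$ are at least $n$ apart. Round $k$ begins after round $k-1$ and ends at time $t_k+N$, so it contains $[t_k-N,t_k+N]$.

Suppose $\pi$ is played during round $k$. To *sample from a reference policy* $\beta'$, accept the round with probability

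$$
\frac12\prod_{t=t_k-N}^{t_k+N}\frac{\beta'(a_t|s_t)}{\pi(a_t|s_t)}. \tag{1}
$$

On acceptance, return the path $(x_{t_k},\dots,x_{t_k+N})$, reindexed as $\xi=(x_0,\dots,x_N)$.

**Epochs.** An epoch consists of $W$ rounds. Let $\bar\pi$ be its initial policy, and $\beta$ the initial policy of the preceding epoch. Each round tosses a fair coin.

- On heads it samples from $\beta$. An accepted path is a *learning path*.
- On tails it samples from $\bar\pi$. The first transition $(x_0,s_1)$ of an accepted path is a *design sample*.

The first $W/8$ design samples form batches $0,\dots,J$ of size $W_0$ for the next epoch. If there are too few, the learner plays uniformly from then on.

### 2.4 Policy Optimization with Frozen Replay

The algorithm runs for $E$ epochs, which cover $[1,T]$. They are grouped into *phases*. A phase starts with a *warm-up epoch*, which plays the uniform policy, ignores heads, and passes on the uniform policy. Its other epochs are *learning epochs*.

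The bank determines, for each phase,

$$
\Omega=\lambda I+\frac1{NE}\sum_{(x,s')\text{ banked in earlier phases}}\phi(x)\phi(x)^\top,\qquad Z=\{x:\ m_1\|\phi(x)\|^2_{\Omega^{-1}}>1\}.
$$

A phase ends as soon as it has banked $n_1$ transitions. Each of them then receives an independent uniform label in $\{1,\dots,E\}\times\{0,\dots,N-1\}$.

**Algorithm 1 (learning epoch $e$).** Steps 1–3 precede the $W$ rounds of the epoch. If the phase ends in step 1, epoch $e$ is instead the warm-up epoch of the next phase.

**(1) Bank and test.** Bank the samples of batch 0 that have $x_0\in Z$. Then run extra *test rounds*. A test plays uniformly before its probe, and plays $\beta$ from the probe on. If $(x_0,\dots,x_N)$ hits $Z$, it banks the first such pair with its successor state. Tests are run in blocks of $60L$ until a block has no hit.

**(2) Form the known set.** Keep the points of batch 0 that lie outside $Z$. Let $\Lambda=\epsilon I+\sum\phi\phi^\top$, summed over the points currently kept. While a kept point has $m\|\phi\|^2_{\Lambda^{-1}}>1$, remove one such point and recompute $\Lambda$. Then put

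$$
\mathcal K=\{x\notin Z:\ m\|\phi(x)\|^2_{\Lambda^{-1}}\le1\},\qquad \psi=\mathbf 1_{\mathcal K}\Lambda^{-1/2}\phi,
$$
$$
\sigma=\max\{1/T,\ m\|\psi\|^2,\ \mathbf 1_{\mathcal K^c}\},\qquad b(s,a)=\sigma(s,a)+\beta\sigma(s).
$$

Thus $0<b\le2$, and $b\ge1$ outside $\mathcal K$. For a path $\xi$, let $\zeta=\min\{j\ge0:x_j\in Z\}$ and

$$
\Gamma(\xi)=\sum_{j=0}^{N\wedge\zeta}(2j+1)b(x_j)+R\mathbf 1\{\zeta\le N\},\qquad
y_t(\xi)=\frac1{4N}\sum_{j=0}^{N-1}\ell_{t+j}(x_j)-\Gamma(\xi).
$$

The quantities $\Gamma$, $|y_t|$ and $|y_t+b(x_0)|$ are at most $B$. Write $U^\pi(x)=\mathbb E_x^\pi\Gamma$ and $Q_t^\pi(x)=\mathbb E_x^\pi y_t$.

**(3) Replay the bank.** With sums over the transitions labelled $(e,j)$, define
$$\hat P_jV(x)=\phi(x)^\top\Big(\lambda I+\sum_i\phi(x_i)\phi(x_i)^\top\Big)^{-1}\sum_i\phi(x_i)V(s_i').$$
Set $\hat U_N=(2N+1)b+R\mathbf 1_Z$, and for $j=N-1,\dots,0$ set
$$\hat U_j=\mathrm{clip}_{[0,B]}\big((2j+1)b+R\mathbf 1_Z+\mathbf 1_{Z^c}\hat P_j(\beta\hat U_{j+1})\big).$$
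Let $g=-b$ on $\mathcal K$, and $g=-\hat U_0$ elsewhere.

**(4) Update.** Number the rounds of the epoch, and their probes, by $k=1,\dots,W$. Let $I_k$ indicate that round $k$ returns a learning path $\xi_k$. Let $\psi_k$ be $\psi(x_0)$ for that path, and zero if $I_k=0$. For $w\in\mathbb R^d$, define

$$
\pi_k[w](a|s)\propto\bar\pi(a|s)\exp\big(-\eta(k-1)g(x)-\mathrm{clip}_{[-\rho,\rho]}(\psi(x)^\top w)\big),
$$
$$
Y_k(w)=I_k\,\big(y_{t_k}(\xi_k)+b(x_0)\big)\prod_{j=1}^N\frac{\pi_k[w](a_j|s_j)}{\beta(a_j|s_j)}.
$$

Let $\hat G_j=\epsilon\Lambda^{-1}+\sum_{\text{batch }j}\psi\psi^\top$. Starting from $w_k^{(0)}=0$, compute

$$
w_k^{(j)}=(I-\hat G_j)w_k^{(j-1)}+\alpha\sum_{i<k}\psi_iY_i\big(w_i^{(j-1)}\big),\qquad j=1,\dots,J. \tag{2}
$$

Put $w_k=w_k^{(J)}$ and play $\pi_k=\pi_k[w_k]$ in round $k$. The next learning epoch of the phase starts from $\pi_{W+1}$.

Call $\pi$ *close* to $\beta$ if $|\ln(\pi/\beta)|\le5\rho$ everywhere. The exponent in step 4 is at most $5\rho/4$ in absolute value, so $|\ln(\pi_k[w]/\bar\pi)|\le5\rho/2$. Hence every $\pi_k[w]$ is close to both $\bar\pi$ and $\beta$. For close policies,

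$$
\text{the likelihood ratio of a path of at most }2N+1\text{ pairs lies in }\Big[1-\frac1{8B},\,1+\frac1{8B}\Big]. \tag{3}
$$

In particular, (1) is a probability.

## 3 Variance-Bias Analysis of Frozen Replay

Here and in the appendices we assume $T\ge Cd^4N^{17}$. Otherwise the bound of Theorem 2 is trivial.

The *ideal process* is the same algorithm with the outputs of the rounds drawn as follows.

- In a learning epoch, each round independently returns a learning path with probability $1/4$. The path follows $\beta$ from $x_0\sim\mu_\beta$.
- The batches used by an epoch are i.i.d. transitions with $x_0\sim\mu_\beta$. They are independent of the learning paths of the epoch that collected them.
- Each test starts from an independent $s_0\sim\nu_0$.

Lemma 2 couples this process with the real one.

Let $G=\epsilon\Lambda^{-1}+W_0\,\mu_\beta(\psi\psi^\top)$, and let $z$ be the number of points of batch 0 in $Z$. A learning epoch is *good* if it satisfies three conditions.

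- **(G1)** $\|G-I\|\le1/8$ and $W_0\,\mu_\beta(\sigma)\le C(mdL+z)$.
- **(G2)** $\|\hat U_0-U^\beta\|_\infty\le1/8$.
- **(G3)** Under $\beta$ with $s_0\sim\nu_0$, we have $\Pr(\zeta\le N)\le1/8$.

All learning epochs are good with high probability (Lemma 3).

For the rest of this section, fix a good epoch of the ideal process. We condition on the clock and on everything drawn before its first round, *except* batches $1,\dots,J$. We write $\mathbb E_e$ for this expectation. Those batches have not yet been used. Under $\mathbb E_e$, the matrices $\hat G_j$ are therefore i.i.d. with mean $G$, and independent of the learning paths.

### 3.1 Iterating over Independent Batches Removes the Bias

**Theorem 1 (Replay bias).** *Suppose A.1 and A.2 hold. For all $k\le W+1$ and $x\in\mathcal K$,*
$$\Big|\mathbb E_e[\psi(x)^\top w_k]-\eta\sum_{i<k}\mathbb E_e\big[Q_{t_i}^{\pi_i}(x)+b(x)\big]\Big|\le\rho T^{-3}.$$

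The policies $\pi_i$ on the left depend on the same batches as $w_k$. Even so, the bound has no term for that dependence or for the age of the data.

### 3.2 Variance Affects the Policy Only at Second Order

**Proposition 1 (Replay variance).** *Under the same conditions,*
$$\mathbb E_e\|w_k-\mathbb E_ew_k\|^2\le49\rho^2d,\qquad \mathbb E_e\|w_{k+1}-w_k\|^2\le d/W_0.$$

Let $\bar Q_k=\mathbb E_eQ_{t_k}^{\pi_k}$ on $\mathcal K$, and $\bar Q_k=-\hat U_0$ elsewhere. Define the *mean policies*
$$\pi_k^\circ\propto\bar\pi\exp\Big(-\eta\sum_{i<k}\bar Q_i\Big).$$
They are close to $\beta$ and are nonrandom under $\mathbb E_e$.

**Corollary 1.** *Let $r(x)=\ln(\pi_k(a|s)/\pi_k^\circ(a|s))$. For every $x$, and every fixed list of at most $N+1$ pairs $x_j$,*
$$|\mathbb E_er(x)|\le\frac{\rho\,b(x)}{8B},\qquad \Big|\mathbb E_e\,e^{\sum_jr(x_j)}-1\Big|\le\frac1{6NB}\sum_jb(x_j).$$

On $\mathcal K$ the bonus is quadratic in $\|\psi\|$, so these errors scale with the variance of the estimator and not with its standard deviation.

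## 4 Finite-Time Regret Analysis

**Theorem 2 (Regret).** *Suppose A.1 and A.2 hold. For every $T\ge2$ and every loss sequence, the algorithm satisfies*
$$\mathrm{Reg}_T\le C\,d^2\,\tau^{17/2}\sqrt T\,\log^{12}(AT).$$
*It uses a number of arithmetic operations and feature evaluations that is polynomial in $d,\tau,A,T$.*

**Remark 1.** A single state with $d$ actions is a $d$-armed bandit, whose regret is $\Omega(\sqrt{dT})$ for $T\ge d\ge2$ (Auer et al., 2002). The exponent of $T$ is therefore optimal. Without A.2, bandits with switching costs give a linear MDP of constant dimension with regret $\tilde\Omega(T^{2/3})$ (Dekel et al., 2014).

Since A.2 remains true when $\tau$ is increased, the mixing time need not be known for large $T$.

**Corollary 2.** *Run with $L$ in place of $\tau$, the algorithm has regret at most $Cd^2\sqrt T\log^{21}(AT)$ whenever $T\ge2^\tau$.*

## 5 Discussion

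**(i) Staleness.** Policy drift limits the buffer only through (3). Within that limit it costs a constant factor in the acceptance rate and adds no bias. The buffer can therefore be as long as $1/\eta$, up to a polynomial in $N$.

**(ii) Mixing.** Mixing replaces the reset. It decouples successive rounds, and it allows a modified comparator to restart after visiting $Z$ at a cost of $O(N)$ per visit (Lemma 5).

**(iii) Limits.** The guarantee holds in expectation, against an oblivious adversary, with finitely many actions. We have not optimized the exponents of $d$ and $\tau$, and their best values remain open.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Abbasi-Yadkori, Bartlett, Bhatia, Lazić, Szepesvári, Weisz (2019). POLITEX: Regret bounds for policy iteration using expert prediction. ICML.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
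- Bhandari, Russo, Singal (2018). A finite time analysis of temporal difference learning with linear function approximation. COLT.
- Boucheron, Bousquet, Lugosi (2005). Theory of classification: a survey of some recent advances. ESAIM: P&S.
- Cardoso, Wang, Xu (2019). Large scale Markov decision processes with changing rewards. NeurIPS.
- Dai, Luo, Chen (2022). Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. NeurIPS.
- Dekel, Ding, Koren, Peres (2014). Bandits with switching costs: $T^{2/3}$ regret. STOC.
- Dunagan, Vempala (2004). Optimal outlier removal in high-dimensional spaces. JCSS.
- Even-Dar, Kakade, Mansour (2009). Online Markov decision processes. Math. Oper. Res.
- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
- Kearns, Singh (2002). Near-optimal reinforcement learning in polynomial time. Machine Learning.
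- Kulkarni, Nguyen, Chang, Dai (2026). Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214.
- Levy, Rosenberg, Cohen, Mansour (2026). Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067.
- Liu, Wei, Zimmert (2024). Towards optimal regret in adversarial linear MDPs with bandit feedback. ICLR.
- Liu, Wei, Zhou (2026). A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801.
- Luo, Wei, Lee (2021). Policy optimization in adversarial MDPs: improved exploration via dilated bonuses. NeurIPS.
- Neu, György, Szepesvári, Antos (2010, 2014). Online Markov decision processes under bandit feedback. NeurIPS; IEEE Trans. Automat. Control.
- Neu, Olkhovskaya (2020). Efficient and robust algorithms for adversarial linear contextual bandits. COLT.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.
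- Wei, Jafarnia-Jahromi, Luo, Jain (2021). Learning infinite-horizon average-reward MDPs with linear function approximation. AISTATS.
- Zanette, Cheng, Agarwal (2021). Cautiously optimistic policy optimization and exploration with linear function approximation. COLT.
- Zheng, Xie, Feng (2021). On the convergence of experience replay in policy optimization. arXiv:2110.08902.
- Zou, Xu, Liang (2019). Finite-sample analysis for SARSA with linear function approximation. NeurIPS.

## Appendix A. Proof Sketch for Theorem 2

Iteration (2) composes i.i.d. contractions, so its law is almost stationary after $J$ steps. Taking expectations at stationarity gives Theorem 1.

The mean policies run exponential weights at every state, on values whose error is dominated by the bonus (Lemma 4). Averaging over a modified comparator cancels that error (Lemma 5).

Two lag arguments finish the proof. The first passes from probes to all times, and the second from stationary losses to realized losses.

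## Appendix B. Preliminary Lemmas

Put $\bar p=4dL$ and $\Xi=d^2N^{9/2}L^2\sqrt T$. By our assumption on $T$, each of $nW$, $m$, $m_1$, $B\sqrt d$, $NE$ and $\bar p$ is at most $T$. In particular $E\le2T/(nW)$. Substituting the parameters gives

$$
\bar p\,n_1+EmdL+\bar pW\le C\,\Xi. \tag{4}
$$

**Lemma 1 (Counting).** *There are at most $\bar p$ phases, at most $CL\Xi$ warm-up and test rounds, and at most $T$ rounds in all.*

*Proof.* A completed phase adds to $\Omega$ a positive semidefinite matrix $X$ with $\mathrm{tr}(\Omega^{-1}X)\ge n_1/(NEm_1)=1$. It therefore at least doubles $\det\Omega$. After $p$ completed phases, $2^p\le(1+pm_1)^d$, which fails at $p=\bar p$.

Each block of tests either banks a transition or is the last block before an epoch. So there are at most $60L(\bar pn_1+E)$ tests. There are at most $\bar pW$ warm-up rounds, and (4) gives the second claim. Finally, $EW+CL\Xi\le T$. ∎

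**Lemma 2 (Decoupling).** *The real and ideal processes can be coupled, with the same clock, so that all outputs of rounds and all variables of the algorithm agree with probability at least $1-2T^{-9}$.*

*Proof.* Condition on the clock, the coin of round $k$, and the past up to $s_{t_k-N}$. Multiplying the law of the window under $\pi$ by (1) gives half of its law under $\beta'$. So the round is accepted with probability exactly $1/2$, and an accepted window follows the frozen $\beta'$-chain. By A.2, its part from time $t_k$ on is within $\epsilon$ of stationarity. Likewise, the probe state of a test is within $\epsilon$ of $\nu_0$.

The algorithm's variables depend on the trajectory only through these outputs, so we may couple them round by round. By the Chernoff bound, an epoch lacks design samples with probability at most $e^{-W/32}\le\epsilon$. A union bound completes the proof. ∎

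**Lemma 3 (Good epochs).** *In the ideal process, all learning epochs are good with probability at least $1-T^{-5}$.*

*Proof.* **(G1).** We use the relative VC inequality (Boucheron et al., 2005, Theorem 5.1, followed by AM–GM). Take $W_0$ i.i.d. points from $\mu$ and a class of VC dimension $v$. With probability at least $1-\epsilon$, the number $\#F$ of points in each set $F$ of the class satisfies
$$|\#F-W_0\mu(F)|\le\#F/16+c\big(v\log W_0+\log(1/\epsilon)\big).$$
Apply this to batch 0 and to Boolean combinations of three quadratic inequalities in $\phi$. Then $v\le cd^2$, and the additive term is at most $cd^2L$.

Since $\Lambda$ only decreases in step 2, the points kept are exactly those in $\mathcal K$. Hence $\epsilon\Lambda^{-1}+\sum_{\text{batch }0}\psi\psi^\top=I$. For a unit vector $u$, take $F=\{(u^\top\psi)^2>h\}$ and integrate over $h\in[0,1/m]$. This gives
$$|u^\top(G-I)u|\le1/16+cd^2L/m\le1/8.$$

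Each removal multiplies $\det\Lambda$ by at most $1-1/m$. So there are at most $md\ln(1+W_0/\epsilon)\le cmdL$ removals. The VC inequality for $\mathcal K^c$ gives $W_0\mu_\beta(\mathcal K^c)\le C(mdL+z)$. Also $W_0\mu_\beta(\|\psi\|^2)\le\mathrm{tr}\,G\le9d/8$. These two bounds give the claim on $\sigma$.

**(G2).** We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norms at most $h$, and their sum has mean $I$, then the sum is $\succeq I/2$ except with probability $de^{-1/(8h)}$.

Fix a completed phase and a label. Apply the bound to $80L$ copies of $I$ together with the matrices $\mathbf 1\{i\text{ has that label}\}\phi(x_i)\phi(x_i)^\top$, whitened by the mean of their sum. Here $h=1/(80L)$. Sum over phases and use $\lambda=80L\bar p$. Except with probability $T^{-7}$, every regression matrix in step 3 is then $\succeq\Omega/2$.

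Successor states with label $(e,j)$ are not used before $\hat P_j$ is formed. In the ideal process we may draw them at that moment, when $V=\beta\hat U_{j+1}\in[0,B]$ is already fixed. Hoeffding's inequality bounds each coordinate of the whitened regression noise by $B\sqrt{5L}$, except with probability $2e^{-10L}$. The whitened ridge bias has norm at most $B\sqrt{\lambda d}$. So, for all $x\notin Z$,
$$|(\hat P_j-P)V(x)|\le\sqrt{2/m_1}\;B\sqrt d\,\big(\sqrt\lambda+\sqrt{5L}\big)\le\frac1{8N}.$$
With $P$ in place of $\hat P_j$, the recursion computes $U^\beta$ and the clipping is inactive. Summing the $N$ errors gives (G2).

**(G3).** If the hitting probability exceeds $1/8$, a block has no hit with probability at most $(7/8)^{60L}\le\epsilon$.

A union bound over epochs, labels, coordinates and blocks completes the proof. ∎

## Appendix C. Proofs of Main Theorems

### C.1 Proof of Theorem 1 and Proposition 1

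Let $F_j$ be the map on sequences defined by (2), and put $|||w|||=\max_k(\mathbb E_e\|w_k\|^2)^{1/2}$. Call $w$ *admissible for* $F_j$ if each $w_k$ is a function of $\hat G_1,\dots,\hat G_{j-1}$ and the learning outputs of rounds before $k$. We repeatedly use

$$
\|\psi\|^2\le1/m\le1/24,\qquad \mu_\beta(\psi\psi^\top)\preceq\frac9{8W_0}I,\qquad |Y_i|\le2B. \tag{5}
$$

**Step 1: contraction.** Let $w,w'$ be admissible and put $u=w-w'$. The matrix $\hat G_j$ is independent of $u_k$. Splitting into mean and variance gives

$$
\mathbb E_e\|(I-\hat G_j)u_k\|^2\le\Big(\frac1{64}+\frac9{8m}\Big)\mathbb E_e\|u_k\|^2\le\frac1{16}\mathbb E_e\|u_k\|^2. \tag{6}
$$

Let $h_i=Y_i(w_i)-Y_i(w_i')$. Differentiate the log-policy along the segment from $w_i'$ to $w_i$ and use (3). This gives
$$|h_i|\le2BI_i\sum_{l=1}^N\Big(|\psi(x_l)^\top u_i|+2\,\beta|\psi^\top u_i|(s_l)\Big).$$
The path $\xi_i$ is stationary and independent of $u_i$. By (5), the $L^2$ norm of $h_i$ is at most $\kappa:=7BN|||u|||/\sqrt{W_0}$.

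Split $\sum_{i<k}\psi_ih_i$ into its conditional means and a martingale. By Cauchy–Schwarz and (5), its $L^2$ norm is at most
$$W\sqrt{\frac9{32W_0}}\,\kappa+\sqrt{\frac Wm}\,\kappa\le\frac{W\kappa}{\sqrt{W_0}}.$$
After multiplication by $\alpha$, this is $7\rho N|||u|||\le|||u|||/4$. Together with (6),

$$
|||F_j(w)-F_j(w')|||\le\tfrac12|||w-w'|||. \tag{7}
$$

**Step 2: regression is exact on $\mathcal K$.** Outside $Z$, the function $Q_t^\pi+b$ equals $\ell_t/(4N)+PV$ for some $|V|\le B$. The same holds for its average over a random $\pi$. By A.1, any such function $f$ equals $\phi^\top\vartheta$ on $\mathcal K$, with $\|\vartheta\|\le2B\sqrt d$.

We have $W_0\mu_\beta(\psi f)=G\Lambda^{1/2}\vartheta-\epsilon\Lambda^{-1/2}\vartheta$ and $\Lambda\succeq\epsilon I$. Hence

$$
\big|\psi(x)^\top G^{-1}W_0\,\mu_\beta(\psi f)-f(x)\big|\le T^{-4}\qquad(x\in\mathcal K). \tag{8}
$$

For admissible $w$, the likelihood ratio in $Y_i$ gives

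$$
\alpha\,\mathbb E_e[\psi_iY_i(w_i)]=\eta W_0\,\mu_\beta(\psi f_i),\qquad f_i=\mathbb E_eQ_{t_i}^{\pi_i[w_i]}+b. \tag{9}
$$

**Step 3: bias.** For the analysis, add one more independent batch, with map $F_{J+1}$. The sequence $\tilde w=F_{J+1}\circ\cdots\circ F_2(0)$ has the same law as $w^{(J)}$. By (7),
$$|||F_{J+1}(w^{(J)})-\tilde w|||\le2^{-J}|||F_1(0)|||\le\epsilon W_0\rho.$$
Take expectations, using the independence of $\hat G_{J+1}$ from $w^{(J)}$. This gives
$$\Big\|G\,\mathbb E_ew_k-\alpha\sum_{i<k}\mathbb E_e[\psi_iY_i(w_i)]\Big\|\le\epsilon W_0\rho.$$
Multiply by $\psi(x)^\top G^{-1}$ and apply (8) and (9). The total error is at most $\epsilon W_0\rho+\eta WT^{-4}\le\rho T^{-3}$. This proves Theorem 1.

**Step 4: variance.** Define a nonrandom sequence recursively by
$$w_k^\dagger=\alpha G^{-1}\sum_{i<k}\mathbb E_e[\psi_iY_i(w_i^\dagger)].$$
Then $\|w_k^\dagger\|\le W_0\rho$ by (5), and $|\psi^\top w_k^\dagger|\le\rho$ by (8) and (9). Moreover,
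$$F_j(w^\dagger)_k-w_k^\dagger=(G-\hat G_j)w_k^\dagger+\alpha\sum_{i<k}\big(\psi_iY_i(w_i^\dagger)-\mathbb E_e[\psi_iY_i(w_i^\dagger)]\big).$$
Each of the two terms is a sum of independent centered vectors, and has second moment at most $9\rho^2d/8$. So $|||F_j(w^\dagger)-w^\dagger|||\le3\rho\sqrt d$. Iterating (7) gives
$$|||w^{(J)}-w^\dagger|||\le\epsilon W_0\rho+6\rho\sqrt d\le7\rho\sqrt d,$$
which bounds the variance.

Finally, $\delta^{(j)}=w_{k+1}^{(j)}-w_k^{(j)}$ satisfies $\delta^{(j)}=(I-\hat G_j)\delta^{(j-1)}+\alpha\psi_kY_k(w_k^{(j-1)})$. By (5) and (6),
$$\mathbb E_e\|\delta^{(J)}\|^2\le\Big(\frac43\Big)^2\alpha^2B^2\frac{9d}{8W_0}\le\frac d{W_0}.\qquad∎$$

### C.2 Proof of Corollary 1

Put
$$\bar h=\eta\sum_{i<k}\mathbf 1_{\mathcal K}(\bar Q_i+b),\qquad v=\psi^\top w_k-\bar h,\qquad h=\mathrm{clip}_{[-\rho,\rho]}(\psi^\top w_k)-\bar h.$$
Then $\pi_k\propto\pi_k^\circ e^{-h}$ and $|\bar h|\le\rho/4$. Theorem 1 and Proposition 1 give $|\mathbb E_ev|\le\rho T^{-3}$ and $\mathbb E_ev^2\le50\rho^2d\sigma/m$.

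Clipping acts only when $|v|\ge3\rho/4$. So $|h|\le|v|$ and $|h-v|\le2v^2/\rho$. Using $\sigma\ge1/T$, we obtain
$$|\mathbb E_eh|+\mathbb E_eh^2\le c\rho d\sigma/m.$$

Since $|h|\le1$, we have $|r+h-\pi_k^\circ h|\le\pi_k^\circ(h^2)$. As $\pi_k^\circ\le2\beta$, it follows that
$$|\mathbb E_er|+\mathbb E_er^2\le\frac{c\rho d\,b}m\le\frac{c\rho\,b}{C_0B}.$$
For large $C_0$ this gives the first claim.

For the second, let $S=\sum_jr(x_j)$. Then $|S|\le1$, so
$$|\mathbb E_ee^S-1|\le|\mathbb E_eS|+\mathbb E_eS^2\le\frac{cN\rho}{C_0B}\sum_jb(x_j)\le\frac1{6NB}\sum_jb(x_j).\qquad∎$$

### C.3 Regret within One Epoch

Fix a comparator $\pi^*$, with invariant laws $\nu^*$ and $\mu^*$. Define
$$D^\pi(x)=\mathbb E_x^\pi\sum_{j=0}^{N\wedge\zeta}b(x_j),\qquad q_t^\pi(x)=\frac1{4N}\mathbb E_x^\pi\sum_{j<N}\ell_{t+j}(x_j).$$
Thus $Q_t^\pi=q_t^\pi-U^\pi$. Also define the state function $\Psi_t^\pi$ and the number $\Delta_t(\pi)$ by
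$$\Psi_t^\pi=(\pi-\pi^*)Q_t^\pi-(\pi+\pi^*)D^\pi,\qquad \Delta_t(\pi)=\nu^*\big((\pi-\pi^*)q_t^\pi\big).$$

**Lemma 4 (Regret at a state).** *In a good epoch, at every state,*
$$\sum_{k=1}^W\Psi_{t_k}^{\pi_k^\circ}\le\frac{\mathrm{KL}(\pi^*\|\bar\pi)-\mathbb E_e\mathrm{KL}(\pi^*\|\pi_{W+1})}\eta+1.$$

*Proof.* We first show that

$$
|\bar Q_k-Q_{t_k}^{\pi_k^\circ}|\le\tfrac12D^{\pi_k^\circ}. \tag{10}
$$

On $\mathcal K$, Corollary 1 and $|y_t|\le B$ bound the left side by $\frac1{6N}\mathbb E_x^{\pi_k^\circ}\sum_{j=1}^Nb(x_j)$. Because $b\le2$ everywhere and $b\ge1$ on $Z$, this expectation is at most $(2N+1)D^{\pi_k^\circ}(x)$.

Outside $\mathcal K$, (G2), (3) and $0\le q_t^\pi\le1/4$ bound the left side by $\frac18+\frac18+\frac14$, while $D^{\pi_k^\circ}\ge b\ge1$. This proves (10).

The standard one-step bound for exponential weights gives
$$\sum_k(\pi_k^\circ-\pi^*)\bar Q_k\le\frac{\mathrm{KL}(\pi^*\|\bar\pi)-\mathrm{KL}(\pi^*\|\pi_{W+1}^\circ)}\eta+\eta WB^2,$$
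and $\eta WB^2\le1$. By Corollary 1, replacing the last divergence by $\mathbb E_e\mathrm{KL}(\pi^*\|\pi_{W+1})$ costs at most
$$\frac{\rho\,\pi^*b}{8B\eta}=\frac W2\,\pi^*b\le\frac12\sum_k\pi^*D^{\pi_k^\circ}.$$
Combining this with (10) proves the lemma. ∎

Let $\tilde P$ be the state kernel that follows $\pi^*$, but draws the next state from $\nu_0$ after a pair in $Z$. Put $\tilde\nu=T^{-10}\sum_{i=0}^{T^{10}-1}\nu_0\tilde P^i$. Then $\|\tilde\nu-\tilde\nu\tilde P\|_{TV}\le\epsilon$, and $\tilde\nu$ is fixed throughout a phase.

**Lemma 5 (Restarted comparator).** *In a good epoch, every $\pi$ close to $\beta$ satisfies $\mu_\pi(b)\le5\mu_\beta(\sigma)$ and*
$$\Delta_t(\pi)\le\tilde\nu(\Psi_t^\pi)+CB\,\mu_\beta(\sigma).$$

*Proof.* Run $\pi$ for $N$ steps from $\nu_\beta$ and use (3). This gives $\mu_\pi(b)\le2\mu_\beta(b)+2\epsilon\le5\mu_\beta(\sigma)$.

Let $V=\pi(U^\pi+D^\pi)$, which takes values in $[0,B]$. For $x\notin Z$,
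$$(U^\pi-D^\pi)(x)=\mathbb E_x^\pi\Big[\sum_{j=1}^{N\wedge\zeta}2j\,b(x_j)+R\mathbf 1\{\zeta\le N\}\Big].$$
The quantity $PV(x)$ is the same expression with $N+1$ in place of $N$. Since $\mathbf 1_Z\le b$,
$$PV(x)-(U^\pi-D^\pi)(x)\le B\,\mathbb E_x^\pi b(x_{N+1})\le B(\mu_\pi(b)+2\epsilon).$$

For $x\in Z$ we have $(U^\pi-D^\pi)(x)=R$. On the other hand, (G3) and (3) give
$$\nu_0(V)\le2(N+1)(N+2)+R/4=R/2.$$

Let $\omega=(\tilde\nu\otimes\pi^*)(Z)$. Integrate the two cases against $\tilde\nu\otimes\pi^*$, and use the near invariance of $\tilde\nu$:

$$
\tilde\nu\big(V-\pi^*(U^\pi-D^\pi)\big)\le B(\mu_\pi(b)+3\epsilon)-R\omega/2. \tag{11}
$$

The integrand on the left equals $(\pi-\pi^*)q_t^\pi-\Psi_t^\pi$.

Next, $\|\tilde\nu-\tilde\nu P_{\pi^*}\|_{TV}\le\omega+\epsilon$. By A.2, $\|\tilde\nu-\nu^*\|_{TV}\le N(\omega+\epsilon)+\epsilon$. Therefore
$$\Delta_t(\pi)\le\tilde\nu\big((\pi-\pi^*)q_t^\pi\big)+N\omega+(N+1)\epsilon.$$
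The negative term in (11) absorbs $N\omega$. The terms in $\epsilon$ are absorbed by $\mu_\beta(\sigma)\ge1/T$. ∎

### C.4 Proof of Theorem 2

We now number the rounds globally. In warm-up and test rounds, let $\pi_k^\circ$ be the uniform policy. By (G1) and (4),

$$
\sum_{\text{good epochs}}W\mu_\beta(\sigma)\le CL(EmdL+\bar pn_1)\le CL\Xi, \tag{12}
$$

because every point counted by $z$ has been banked.

**Step 1: regret at the probes.** Work in the ideal process, and combine Lemmas 4 and 5 in each good epoch. In a bad epoch the combined inequality holds with $11WB$ in place of the terms in $\sigma$, because $|\Delta_t|\le1/4$ and the divergence changes by at most $5\rho/2$. By Lemma 3, bad epochs contribute at most 1 in expectation.

Within a phase, $\tilde\nu$ is fixed, so the divergences telescope to at most $\ln A$. By Lemma 1 and (12),

$$
\mathbb E\sum_k\Delta_{t_k}(\pi_k^\circ)\le\frac{\bar p\ln A}\eta+CBL\Xi. \tag{13}
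$$

**Step 2: from probes to all times.** Let $\gamma_t=\pi_k^\circ$ for $t$ in round $k$, and let $\gamma_t$ be uniform for $t\le0$. The policy $\pi_k^\circ$ depends on the clock only through $t_1,\dots,t_{k-1}$. So $\gamma_t$ is independent of the marks after time $t$.

Put $\mathrm{dist}(\pi,\pi')=\sup_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_{TV}$. Inside a learning epoch, each update moves $\gamma$ by at most $C\eta B$. There are at most $2E$ other changes. Hence

$$
\sum_t\mathrm{dist}(\gamma_t,\gamma_{t+1})\le CE. \tag{14}
$$

Let $\chi_j^\pi$ be the law of $x_j$ when $x_0\sim\mu^*$ and $\pi$ is followed afterwards. It has the following properties:

- $\chi_0^\pi=\mu^*$ and $\chi_1^\pi=\nu^*\otimes\pi$;
- $\|\chi_N^\pi-\mu_\pi\|_{TV}\le2\epsilon$;
- $\|\chi_j^\pi-\chi_j^{\pi'}\|_{TV}\le j\,\mathrm{dist}(\pi,\pi')$.

The first property gives $4N\Delta_t(\pi)=\sum_{j<N}(\chi_{j+1}^\pi-\chi_j^\pi)(\ell_{t+j})$. Therefore
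$$4N\sum_k\Delta_{t_k}(\pi_k^\circ)=\sum_{t\le T}\sum_{j<N}\mathbf 1\{t-j\text{ is a probe}\}\,\big(\chi_{j+1}^{\gamma_{t-j}}-\chi_j^{\gamma_{t-j}}\big)(\ell_t).$$

Replace $\gamma_{t-j}$ by $\gamma_{t-3N}$, and discard the times $t\le3N$. By (14), this costs at most $CN^3E$. Each indicator is now independent of the policy, and has mean $p_0=n^{-1}(1-1/n)^{n-1}\ge1/(3n)$. After taking expectations, the sum over $j$ telescopes to $p_0(\chi_N^{\gamma_{t-3N}}-\mu^*)(\ell_t)$.

Use (14) once more to change the lag from $3N$ to $N$. With (13), this gives

$$
\mathbb E\sum_{t\le T}(\mu_{\gamma_{t-N}}-\mu^*)(\ell_t)\le CN^2\Big(\frac{\bar p\ln A}\eta+BL\Xi\Big)+CN^4E. \tag{15}
$$

**Step 3: realized losses.** Call $t$ *regular* if $[t-2N,t]$ lies inside one learning epoch.

A block of $2n$ times has a probe in its second half with probability $np_0\ge1/3$. These events are independent over disjoint blocks. So, with probability at least $1-T^{-9}$, every round lasts at most $CNL$ steps. On that event, at most $CNL^2\Xi$ times are irregular. We charge one unit for each.

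For regular $t$, work in the real process and condition on the clock. Let $\pi^{(j)}$ be the policy played at time $j$. Compare the trajectory with the chain frozen at time $t-N$. By A.2, conditionally on the past at that time,

$$
\mathbb E\,\ell_t(x_t)\le\mu_{\pi^{(t-N)}}(\ell_t)+\epsilon+\sum_{j=t-N}^t\mathbb E\big\|\pi^{(j)}(\cdot|s_j)-\pi^{(t-N)}(\cdot|s_j)\big\|_{TV}. \tag{16}
$$

The window contains at most one update, and each update affects at most $N$ windows. Differentiating the softmax and applying AM–GM gives
$$\|\pi_{k+1}(\cdot|s)-\pi_k(\cdot|s)\|_{TV}\le2\Big(\eta B+\beta\sigma(s)+\min\{1,\|w_{k+1}-w_k\|^2\}\Big).$$

Given the past at time $t-2N$, the law of the next $2N$ steps is at most twice their law under $\beta$, because every policy played is close to $\beta$. So the conditional mean of $\beta\sigma(s_j)$ is at most $2(\mu_\beta(\sigma)+\epsilon)$.

After this substitution, the sum of (16) over regular $t$ is bounded by the expectation of a function of the clock and the algorithm's variables. That function is at most $CT^3$. By Lemma 2, we may evaluate it in the ideal process at a cost of $O(1)$. There, (12), Lemma 3 and Proposition 1 bound the total of the drift terms by $CN^2L\Xi$.

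It remains to replace $\pi^{(t-N)}$ by $\gamma_{t-N}$. In a good epoch, start both $\pi_k$ and $\pi_k^\circ$ from $\nu_{\pi_k^\circ}$ and run them for $N$ steps. Corollary 1 and Lemma 5 give
$$\mathbb E_e\,\mu_{\pi_k}(\ell_t)\le\mu_{\pi_k^\circ}(\ell_t)+\epsilon+\frac{N+1}{6NB}\mu_{\pi_k^\circ}(b)\le\mu_{\pi_k^\circ}(\ell_t)+C\mu_\beta(\sigma).$$
By (12) and the bound on round lengths, these errors sum to at most $CNL^2\Xi$.

**Step 4: conclusion.** By A.2, the expected loss of $\pi^*$ is within $2\tau$ of $\sum_t\mu^*(\ell_t)$. Combine Step 3 with (15), and take the supremum over $\pi^*$:
$$\mathrm{Reg}_T\le CN^2\Big(\frac{\bar p\ln A}\eta+BL\Xi\Big)\le Cd^2N^{17/2}\sqrt T\,\big(L^2\ln A+L^3\big).$$
Here we used $1/\eta=960NB^2W$, $B\le CN^2$ and $E\le C\Xi$. Substituting $N=10\tau L$ gives the stated bound.

Each epoch changes the policy through a fixed number of $d$-vectors and $d\times d$ matrices. The policy at any state can therefore be evaluated in one pass over the epochs, in $O(EAd^2)$ operations. Steps 1–4 of Algorithm 1 need polynomially many such evaluations and matrix operations. ∎
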